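# Detecting a centered periodic environment from one trajectory: possible in dimension three, impossible in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe one infinite trajectory of a nearest neighbor random walk in a stationary random environment on $\mathbb Z^d$, and ask whether the environment is periodic with zero velocity. For $d=3$, a single measurable function of the trajectory answers correctly, almost surely under every stationary law, and recovers the environment when the answer is yes. For all sufficiently large $d$, no such function exists. Indeed, any ergodic elliptic environment can then be modified on a set of arbitrarily small density so that the law of simple random walk is absolutely continuous with respect to the annealed law. The modified environment is ergodic and elliptic, but not uniformly elliptic.

**Keywords:** Random walks, random environments, periodic environments, identifiability, absolute continuity

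## 1 Introduction

Can one tell from a single trajectory that a walker moves in a periodic medium? Rémillard and Vaillancourt (2019) raised this question on $\mathbb Z$. They estimated the period and the transition probabilities by maximum likelihood, and studied the estimator in some non-periodic media. We consider the question on $\mathbb Z^d$, for periodic media with zero velocity, against all stationary alternatives.

An environment is a nearest neighbor transition matrix $\omega$ on $\mathbb Z^d$. It is *elliptic* if $\omega(x,y)>0$ for all neighbors $x,y$. For a finite path $\gamma$, let $\omega(\gamma)$ be the product of its transition probabilities. The quenched law of the walk $X$ started at $x$ is $\mathbb P^\omega_x$, and we omit $x$ when $x=0$. If $\omega$ has law $\mu$, the annealed law is $\mathbb P_\mu=\int\mathbb P^\omega\mu(d\omega)$.

We call an environment *periodic* if it is elliptic and invariant under $k\mathbb Z^d$ for some $k$, and *centered* if moreover $X_n/n\to0$. Let $\mathcal P_0$ be the set of centered periodic environments, and let $\mathbb Q$ be the law of simple random walk.

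For iid elliptic environments, one trajectory determines $\mu$ (Adelman and Enriquez, 2004); see Comets et al. (2014) for parametric estimation on $\mathbb Z$. For $d\le2$, a centered periodic walk is recurrent, so its trajectory reveals the whole environment. For $d\ge3$, it visits a set of density zero. A stationary environment can steer the walk into atypical regions, as in the tree constructions of Zerner and Merkl (2001) and Bramson et al. (2006). Barlow et al. (2016) showed that quenched anomalies can be absent from the annealed scaling limit. The issue here is whether steering can escape *every* test on the trajectory.

In Section 2 we show that it cannot when $d=3$. In Section 3 we show that it can when $d$ is large. The proofs are in Appendix A.

## 2 Detection in dimension three

**Theorem 1** *Let $d=3$. There is a Borel map $\zeta$ from infinite trajectories to $\mathcal P_0\cup\{*\}$ with the following property. For every stationary law $\mu$ and $\mu$-almost every $\omega$, we have $\mathbb P^\omega$-almost surely $\zeta(X)=\omega$ if $\omega\in\mathcal P_0$, and $\zeta(X)=*$ otherwise.*

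No mixing or ellipticity is assumed of $\mu$. The main point is that a walk which looks centered and periodic must sample its environment fairly.

Fix $q\in\mathcal P_0$ with period $k$. Let $\omega$ be a random environment and $B:\mathbb Z^3\to[-1,1]$ a random function, with an arbitrary joint law. Given these, let $X$ have law $\mathbb P^\omega$. Let $\tilde P$ be a measure bounded by the law of $(\omega,B,X)$, whose $X$-marginal is bounded by $\mathbb P^q$. For a function $h$ of the site, possibly depending on $(\omega,B)$, put $\langle h\rangle_n=n^{-1}\sum_{t<n}\tilde E\,h(X_t)$.

Suppose $|F|\le1$ depends on $X_0,\dots,X_m$, and possibly on $(\omega,B)$. The variables $F(X_t,\dots,X_{t+m})-\mathbb E^\omega_{X_t}F$ are orthogonal at lags of at least $m$. Their average over $t<n$ therefore has $L^1$ norm at most $C\sqrt{m/n}$. If $F$ depends on the path only, the same holds under $\mathbb P^q$, so
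$$|\langle\mathbb E^\omega_\cdot F-\mathbb E^q_\cdot F\rangle_n|\le C\sqrt{m/n}.\tag{1}$$

The next lemma, proven in A.1, moves the absolute value inside the average. It rests on exchanging two pieces of path with the same endpoints, the symmetry used by Diaconis and Freedman (1980). A $q$-bridge is the $q$-walk of a given length conditioned on its endpoints.

**Lemma 1** *Let $\phi$ be a function of finite paths, which may also depend on $X_0$. Suppose $|\phi|\le1$, $\phi$ vanishes unless the length is in $[20m,40m]$, and $\phi$ has mean zero under every $q$-bridge. Put $\Phi=m^{-2}\sum_{s<m}\sum_{t>s}\phi(X_s,\dots,X_t)$. Then $\langle|\mathbb E^\omega_\cdot\Phi|\rangle_n\le C(m/n)^c$, where $C,c>0$ depend only on $q$.*

Summing over scales gives the following result, proven in A.2. Theorem 1 is deduced in A.3.

**Proposition 1** *Suppose that, $\tilde P$-almost everywhere, the average of $B$ over $R\mathcal C\cap(r+2k\mathbb Z^3)$ tends to $0$ as $R\to\infty$, for every cube $\mathcal C\subset\mathbb R^3$ and every $r$. Then $n^{-1}\sum_{t<n}B(X_t)\to0$ in $L^1(\tilde P)$.*

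## 3 Behavior in high dimension

**Theorem 2** *There is $d_0$ such that the following holds for $d\ge d_0$. Let $\alpha$ be a stationary ergodic elliptic environment and let $\eta>0$. There is a stationary ergodic elliptic environment $\omega$, a factor of $\alpha$ and an independent iid field, such that $P(\omega(0,\cdot)\ne\alpha(0,\cdot))<\eta$ and whose law $\mu$ satisfies*
$$\mathbb Q\ll\mathbb P_\mu .$$

If $\alpha$ is iid and nondegenerate and $\eta$ is small, then $\omega$ is mixing and almost surely not periodic. Hence:

**Corollary 1** *For $d\ge d_0$, there is a mixing, elliptic, non-periodic environment such that every almost sure property of its annealed walk is an almost sure property of simple random walk. In particular, Theorem 1 fails in these dimensions.*

We cut a simple random walk path at a sparse random set of times, and modify it slightly so that the pieces lie in disjoint territories. Given the information used, the path is then a time-homogeneous Markov chain in a thin tube. The modifications are hidden by a second moment argument, as in Harris and Keane (1997), Levin et al. (2001) and Berger and Peres (2013). Few cuts are needed because, in high dimension, squared distance along the path is close to elapsed time. This is the Wiener spiral geometry; see Kabluchko and Marynych (2022).

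### 3.1 Cutting a path

We choose in turn a large integer $A$, a large integer $L$, a large integer $\Lambda_1$, and a large $d$. Put $K=L^{100}$ and $T_i=K^i$.

Write simple random walk as $(U,V)$, where $U$ consists of the first $D=\lfloor d/2\rfloor$ coordinates. From now on, *time counts the steps of $U$*. The *word* at time $t$ is the sequence of $V$-steps between the $t$-th and $(t+1)$-th steps of $U$. The words are iid and independent of $U$. The *height* is the sum of the coordinates of $V$.

Give each time an independent *level*, which is at least $i$ with probability $1/T_i$, $i\ge0$. A time of level at least $i$ is an *$i$-mark*, or a mark of *scale* $T_i$. Put $\sigma(x,y)=|x-y|^2$ on $\mathbb Z^D$. In an argument of $\sigma$, a time $t$ stands for $U_t$.

Consider a set of times in $[o,e]$, called *cuts*, containing $o$ and $e$. A *segment* is the possibly empty open interval $(a,b)$ between consecutive cuts; its *span* is $\sigma(a,b)$. Segments and cuts are the *pieces*, a cut being its own endpoint. For a piece $p$, let $\delta_p(x)$ be the minimum of $\sigma(x,c)$ over its endpoints $c$. We use the following notions.

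- The *ball* of a segment $p$ of span $\ell$ is $\{x:\delta_p(x)\le4\ell\}$. Its squared diameter is at most $25\ell$.
- Cuts $a<b$ form a *loop* if the maximum $\rho(a,b)$ of $\sigma(a,c)$ over cuts $c\in(a,b)$ exceeds $100\,\sigma(a,b)^{1.1}$. Two pieces are *linked* if an endpoint of the earlier and an endpoint of the later form a loop.
- On each side of a cut $c$, take the first cut $w$, if any, with $\sigma(c,w)>T_i$. If neither satisfies $\sigma(c,w)\le T_{i+2}$, then $c$ is *$i$-isolated*. Otherwise the *$i$-witness* of $c$ is one that does, the later one if both do.
- Suppose $T_i\le\sigma(x,c)<T_{i+1}$ and $c$ has an $i$-witness $w$. We place $x$ on the same *side* of $c$ (past or future) as $w$ if $(x-U_c)\cdot(U_w-U_c)>T_i/2$, and on the other side if not. If $c$ is $i$-isolated or $x=U_c$, then $x$ has no side.
- A cut $c$ *claims* only $U_c$. A segment $p$ *claims* $x$ if $x$ is in its ball and is on the side of $p$ for each endpoint $c$ with $\sigma(x,c)\le2\delta_p(x)$.
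- A site $x$ is *safe* for a segment $p$ if $p$ claims $x$, and every other piece $p'$ which claims $x$ and has $\delta_{p'}(x)\le\delta_p(x)$ is linked to $p$.

An $i$-mark $t$ in a segment $p$ is *eligible at level $i$* in either of two cases:

**(E1)** Some $i$-isolated endpoint $c$ of $p$ has $\sigma(t,c)\le2LT_i$.

**(E2)** Some site $x$ that is unsafe for $p$ has $\sigma(t,x)\le\min\{4LT_i,K^{-8}\delta_p(U_t)\}$.

Starting from some initial cuts, we add cuts in rounds.

1. If some time is eligible, take the highest level $i$ at which one is. Cut the first such time, preferring (E1) to (E2). We call $i$ the level of the round.
2. In the same round, let $\ell$ be the span of the segment just split. If $T_i\le\ell$ and a new segment has span at most $\ell^{0.85}$, cut all its marks of scale at least $\ell^{0.9}$ whose sites lie outside its ball.
3. If no time is eligible, look for a loop $(a,b)$, with $T_i\le\rho(a,b)<T_{i+1}$, such that the segment after $b$ or the segment before $a$ contains an $i$-mark. Cut the $i$-mark of that segment nearest in time to the loop.

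We stop when no rule applies. By (E2) at level $0$, the path is then at a safe site throughout each segment. The procedure only asks *queries* of this form: is there an $i$-mark in a given segment with site in a given set, and if so, what is the site of the first (or last) one? A positive answer always creates a cut there.

### 3.2 Separating linked pieces

Let $S$ be simple random walk on $\mathbb Z$. There is a function $g$, with $0\le g(y)\le(y+2)^2$, such that
$$E\big[g(S_l)\,\mathbb I\{0\le S_i\le S_l\text{ for all }i\le l\}\big]=1\quad\text{for every }l\ge0.\tag2$$
Indeed, for $\cosh\theta=1/z$, the generating function in $l$ of the probability of staying in $[0,y]$ and ending at $y$ is $2\sinh\theta/\{z\sinh((y+2)\theta)\}$. Expanding in $e^{-\theta}$ shows that (2) is equivalent to $\sum_{j|n,\,j\text{ odd}}g(n/j-2)=\lfloor n^2/4\rfloor$, with $g(-1)=0$. Möbius inversion solves this, and the bounds follow from $\sum_{j\ge3\text{ odd}}j^{-2}<1/4$.

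Put $\Lambda_k=\lceil\Lambda_1^{1.001^{k-1}}\rceil$ for $k\ge1$, and $\Lambda_0=0$. A loop of the final cuts has *class* $k$ if $\Lambda_k\le\rho<\Lambda_{k+1}$. Its *range* consists of its pieces and the two adjacent segments.

In each class, apply the greedy algorithm for piercing intervals. It selects loops with disjoint sets of interior cuts, and one interior cut in each, so that every loop of the class has a selected cut in its interior. These cuts are the *gates* of class $k$. We also regard $o$ and $e$ as gates of class $\infty$.

The *ramps* of class $k$ are the maximal runs of consecutive pieces that lie in the union of the class $k$ ranges and contain no gate of class at least $k$. Each piece other than a gate is *assigned* to the lowest class ramp containing it, if there is one.

We now change the law of the words, given $U$ and the levels. The word at a gate of finite class is a single upward step. For each ramp, the signs of the $V$-steps in its assigned pieces are weighted by the density in (2).

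### 3.3 Roads

Let $\kappa=0.001$ and let $\epsilon>0$ be a small absolute constant. Let $n_1$ be a large power of $K$, and let $n_{m+1}$ be the least power of $K$ above $n_m^{1+\epsilon\kappa/(4d)}$. Put $t_0=0$, and let the *junction* $t_m$ be the first mark of scale $n_m$ after $t_{m-1}$. *Road* $m$ runs from $o=t_{m-1}$ to $t_m$.

Write $n=n_m$, and let $N$ be the least power of $K$ above $n^\epsilon$. Let $e$ be the last mark of scale $N$ before $t_m$. The initial cuts are $o$, $e$ and, for each $T_i\ge N^{1-6\kappa}$, the first and the last $\lceil T_i^{4\kappa}\rceil$ $i$-marks in $(o,e)$. Apply Sections 3.1 and 3.2 on $[o,e]$, with three additional ramps of class $\infty$:

- The *first ramp* runs from $o$ to the first mark of scale $N^2$.
- The *last ramp* runs from the last mark of scale $N^2$ in $(o,e)$ to $e$.
- The *funnel* is a single piece made of the times in $[e,t_m]$. We add an upward step just before its first word and just after its last word.

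As pieces, $e$ is the single site before the first added step, and $o$ is the starting site of the road. The word at time $0$ is empty. Let $H$ be the height gained in the funnel.

A road is *good* if the following hold. Its duration is in $[n^{1-\kappa},n^{1+\kappa}]$, that of its funnel is in $[N^{1-\kappa},N^{1+\kappa}]$, and those of its first and last ramps are in $[N^{3/2},N^3]$. Each stretch scanned for initial $i$-marks has length between $\min\{T_i^{1+4\kappa}/2,\,e-o\}$ and $2T_i^{1+4\kappa}$. This depends only on the levels, and fails with probability at most $N^{-\kappa/2}$.

Let $\Omega_0$ be the event that all roads are good and $t_{m+1}\ge2t_m$ for all $m$. Its probability tends to $1$ as $n_1\to\infty$.

For an initial segment, let $i$ be the least level at which it is known, from the initial scans, to contain no mark. Its *tube* is the Euclidean ball of radius $T_i^{(1+\kappa)/2}$ about the site of its left endpoint. The tube of the funnel has radius $N^{1/2+\kappa}$ and center $U_{t_m}$. On a good road:

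**(G1)** An initial cut other than $o$, if found at level $i$, is within time $T_i^{1.01}$ of a junction.

**(G2)** For $\Delta\ge N^{1-\kappa}$, at most $\Delta^{5\kappa}$ initial segments come within time $\Delta$ of either junction, and their tubes have radii at most $\Delta^{1/2-\kappa}$.

For (G2), use the least scanned level with $T_i^{1+4\kappa}\ge4\Delta$. We *retain* a road if:

- $U$ stays in the corresponding tube on each closed initial segment and on the funnel;
- there are at most $n^{6\kappa}$ tubes, of radii at most $n^{(1-\kappa)/2}$;
- $U_e\neq U_{t_m}$, and the funnel's tube meets no tube from before the last ramp;
- before the funnel, the displacement of $V$ stays within $n^2$ of $0$ and within $n^{1/2+1/d}$ of the line $\mathbb R(1,\dots,1)$;
- on the funnel, $V$ stays within $N$ of its final value.

The *plan* of a road records the answers to all queries, the positions of $V$ on entering and leaving each cut, and the end point $y\in\mathbb Z^d$. The next two results are proven in A.4 and A.5. Theorem 2 is deduced in A.6.

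**Proposition 2** *Given its plan, a retained road is a time-homogeneous nearest neighbor Markov chain on $\mathbb Z^d$, stopped at $y$. The territory of the funnel and the transition probabilities there depend only on $m$, $y$ and $H$.*

**Proposition 3** *The law of the concatenated roads, restricted to $\Omega_0$, is absolutely continuous with respect to $\mathbb Q$.*

## 4 Conclusion

In dimension three, the self-intersections of the path are frequent enough to certify that the environment is centered and periodic. In high dimension, even simple random walk cannot be certified. We have not computed $d_0$, and the dimensions $4\le d<d_0$ remain open. We also do not know whether Theorem 2 holds with uniform ellipticity. The test in Theorem 1 uses the whole trajectory and comes with no rate.

## A Proofs of the main results

### A.1 Proof of Lemma 1

Let $q_l$ be the $l$-step kernel of $q$. We have $\mathbb E^q_x|X_l-x|^2\le Cl$. The local limit theorem for periodic walks (Krámli and Szász, 1983) gives $q_l(x,z)\le Cl^{-3/2}$, and $\sum_{M/2\le l\le M}q_l(x,z)\ge cM^{-1/2}$ for $|x-z|^2\le M$ and $M$ large.

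Take large $R,R'$ and put $M=R^2m$. Define
$$G=\sum_{20m\le l\le M}q_l,\qquad w(x,z)=\frac{\mathbb I\{|x-z|^2\le M\}}{m^2G(x,z)G(z,x)}\le \frac{CR^2}{m}.$$
A *double point* of a path is a pair of times, at least $m$ apart, at which it occupies the same site.

Consider times $s<m$ and $t$, a path $\gamma$ from $X_s$ to $X_t$, and a path $\gamma'$ back, with $t-s,|\gamma|,|\gamma'|\in[20m,M]$. Split the first $t+20m$ steps of $X$ at $s$ and $t$ as $\alpha\eta\beta$. Let $\chi$ be the indicator that both $\alpha\gamma\gamma'\eta\beta$ and $\alpha\eta\gamma'\gamma\beta$ have at most $R'\sqrt m$ double points. Put
$$N_1^\omega=\sum_{s,t,\gamma,\gamma'}\omega(\gamma)\omega(\gamma')\,w(X_s,X_t)\,\chi\,\phi(\eta),$$
and define $N_2^\omega$ with $\phi(\gamma)$ in place of $\phi(\eta)$. Exchanging $\eta$ and $\gamma$ gives, for every $\omega$ and $x$,
$$\mathbb E^\omega_xN_1^\omega=\mathbb E^\omega_xN_2^\omega.\tag3$$

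*The sums for $q$.* We have $|N_i^q|\le R^2$. Without $\chi$, the sum $N_2^q$ would vanish, and $N_1^q$ would be $\Phi$ restricted to $|X_s-X_t|^2\le M$.

Let $\mathcal D$ count the double points in the first $4M$ steps. We claim that $\mathbb E^q_x\mathcal D^3\le R^Cm^{3/2}$. Each double point straddles a multiple $a$ of $m$. For fixed $a$, their number is at most $\sum_y\ell^-(y)\ell^+(y)$, where $\ell^\pm$ are the local times of $X-X_a$ before and after $a$. Put $\bar G(y)=\sum_{l\le4M}\max_xq_l(x,x+y)$. Ordering the three times on each side and using the Cauchy–Schwarz inequality bounds the third moment by $36\|\bar G\|_2^6$. The claim follows from
$$\|\bar G\|_2^2\le C\sum_{l,l'\le4M}(1+\max\{l,l'\})^{-3/2}\le C\sqrt M.$$

A decomposition of a path as $\alpha\gamma\gamma'\eta\beta$, or as $\alpha\eta\gamma'\gamma\beta$, is determined by two double points. Removing $\chi$ therefore costs at most $CR^2m^{-1}\mathbb E^q_x[\mathcal D^2;\mathcal D>R'\sqrt m]$ in mean. Hence
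$$\mathbb E^q_x\big(|\Phi-N_1^q|+|N_2^q|\big)\le CR^{-2}+R^C/R'.\tag4$$

*Comparison of $\omega$ with $q$.* Split $N_i$ into at most $CR^6$ parts by confining each of $t,|\gamma|,|\gamma'|$ to an interval of length $m$. Let $N$ be one part. We claim that for every $\omega$,
$$\mathbb E^\omega_x(N^\omega-N^q)^2=\mathbb E^\omega_xF,$$
where $F$ depends only on the first $8M$ steps and $|F|\le(RR')^C$.

In $(N^\omega)^2$, insert the first closed path into $X$ at its time $s$, as $\gamma\gamma'$. Insert the second at its time $t$, as $\gamma'\gamma$. The weights multiply to the weight of the resulting path. It remains to count the ways in which a given path arises with both indicators $\chi$ equal to one.

Fix one such way. In any other, the times delimiting each insertion move by at most $5m$, while the insertions are at least $19m$ apart. Each delimiting pair is thus a double point of a path controlled by $\chi$ in the fixed way. This leaves at most $R'^2m$ choices, and they determine $X$ and both closed paths. The second meeting of each closed path with $X$ is again a double point controlled by $\chi$ (use the admissible choice with the largest $t$). This gives another factor $R'^2m$. Since $w^2\le CR^4/m^2$, the square has the claimed form. The cross term is treated in the same way, with one insertion.

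Taking $\omega=q$ shows that $\mathbb E^q_xF=0$. Apply (1) to $F$ and to the integrand of (4). With (3), this gives
$$\langle|\mathbb E^\omega_\cdot\Phi|\rangle_n\le CR^{-2}+R^C/R'+(RR')^C(m/n)^{1/4}.$$
Take $R'=R^{C+2}$, and let $R$ be a small power of $n/m$. ∎

### A.2 Proof of Proposition 1

For $h\in2k\mathbb Z^3$,
$$\textstyle\sum_y|q_l(x,y+h)-q_l(x,y)|\le C|h|/\sqrt l.\tag5$$
Indeed, each block of $2k$ steps has probability bounded below of producing either of the displacements $0$ and $2ke_i$. So $X_l$ has a binomial summand in each direction, with a number of trials of order $l$.

Put $\beta_{1/2}(t)=B(X_t)$. For dyadic $m\ge1$, let $\beta_m(t)$ be the average over $10m\le l<20m$ of the mean of $B$ at the midpoint of the $q$-bridge of length $2l$ from $X_{t-l}$ to $X_{t+l}$. For a path of such a length $2l$, let $\phi_B$ be the value of $\beta_{m/2}$ at its midpoint, minus the mean of that value under the $q$-bridge. Let $\Phi_B$ be the corresponding sum in Lemma 1. Up to $O(m/n)$, the time average of $\beta_{m/2}-\beta_m$ is that of $\Phi_B/10$. Its $L^1(\tilde P)$ norm is therefore at most $C\sqrt{m/n}+\langle|\mathbb E^\omega_\cdot\Phi_B|\rangle_n$.

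Since $B$ is random, we approximate it by finitely many fixed functions. Given $\theta\in(0,1)$, a *cell* is the intersection of a grid cube of side $2k\lceil\theta\sqrt m\rceil$ with a residue class modulo $2k$. At most $C\theta^{-6}$ cells come within $\sqrt m/\theta$ of $X_0$. Let $\bar B$ be the cell average of $B$ on these cells, and $0$ elsewhere.

The midpoint of a bridge has law proportional to $q_l(y^-,y)q_l(y,y^+)$. So (5) and Chebyshev's inequality give $\mathbb E^q_x\sup_B|\Phi_{B-\bar B}|\le C\theta$. Apply (1) to this supremum, and Lemma 1 to the indicator of each cell. This yields
$$\langle|\mathbb E^\omega_\cdot\Phi_B|\rangle_n\le C\theta+C\theta^{-6}(m/n)^c.$$
Optimize in $\theta$ and sum over dyadic $m\le\varepsilon n$. For the last such $m$, the time averages of $B(X_t)$ and $\beta_m(t)$ differ by at most $C\varepsilon^{c'}$ in $L^1(\tilde P)$.

Replacing $B$ by $\bar B$ in this last $\beta_m$ costs at most $C\theta+C\sqrt\varepsilon$. By hypothesis, the cell averages tend to zero uniformly within distance $O(\sqrt n)$ of the origin. Let $n\to\infty$, then $\theta,\varepsilon\to0$. ∎

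### A.3 Proof of Theorem 1

Compute the limiting empirical transition frequencies of $X$ modulo $r!$, as in Rémillard and Vaillancourt (2019), and let $r\to\infty$. Call the limit $\hat q(X)$ if it exists, lies in $\mathcal P_0$, and all residue classes are visited infinitely often. Otherwise put $\hat q=*$. Then $\hat q=q$ almost surely under $\mathbb P^q$, and deleting initial steps does not change $\hat q$.

Let $\mathcal K\subset\mathcal P_0$ be compact and let $\nu$ be a probability on $\mathcal K$. Let $\mu'$ be a measure bounded by a stationary law $\mu$, with $\mu'(\mathcal K)=0$. We first show that
$$\mathbb P_{\mu'}\perp\mathbb P_\nu.\tag6$$

If not, there is a nonzero $\tilde P\le\mu'(d\omega)\mathbb P^\omega(dX)$ whose $X$-marginal is at most $\mathbb P_\nu$. Condition on $\hat q=q$. For an initial path $\gamma$ ending at $x$, we have $\mathbb P^\omega(\gamma,\hat q\in dq)=\omega(\gamma)\mathbb P_x^\omega(\hat q\in dq)$. So the conditioned walk moves in an $h$-transform of $\omega$, which gives the same weights as $\omega$ to closed paths from visited sites. For almost every $q$, a multiple of the conditioned $\tilde P$ therefore fits the setting of Section 2.

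List the closed paths from $0$ as $\gamma_1,\gamma_2,\dots$, and put
$$B(x)=\textstyle\sum_i2^{-i}\{\omega(x+\gamma_i)-q(x+\gamma_i)\}^2.$$
For a closed path $\gamma$ we have $\omega(\gamma)^2=\omega(\gamma\gamma)$. Applying (1) to $\mathbb I_{\gamma\gamma}-2q(\gamma)\mathbb I_\gamma+q(\gamma)^2$ therefore gives $\langle B\rangle_n\to0$.

Almost every $\omega$, together with its translates, is generic for its ergodic component under each group $2k\mathbb Z^3$ and lies in the support of that component. So, simultaneously for all $q$, the function $B$ has a mean $B^*(r)$ on each residue class $r$, and $B^*=0$ forces $B=0$. Proposition 1, applied to $B-B^*$, gives $\langle B^*\rangle_n\to0$. The $q$-walk visits every class with positive frequency, so $B=0$ $\tilde P$-almost everywhere.

Thus $\omega$ and $q$ agree on all closed paths. Hence $\omega(x,y)=q(x,y)h(y)/h(x)$ for a positive $q$-harmonic $h$. Such an $h$ is constant, by the Choquet–Deny argument. Indeed, a minimal one is proportional to its $k\mathbb Z^3$-translates, so it equals $e^{\theta\cdot x}$ times a periodic function. The Perron eigenvalue of the $\theta$-tilted chain on the torus is then $1$. Its logarithm is convex in $\theta$, with zero gradient and positive definite Hessian at $0$, so $\theta=0$. Therefore $\omega=q\in\mathcal K$, a contradiction. This proves (6).

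It remains to make the separation uniform. The measures $\mu'$ that are bounded by some stationary law and supported at distance at least $1/j$ from $\mathcal K$ form a compact convex set. So do the laws $\nu$. By (6) and the minimax theorem (Sion, 1958), there is a continuous function $f_j$ of the trajectory, with values in $[0,1]$, such that $\mathbb E_{\mu'}f_j+\mathbb E_\nu(1-f_j)\le2^{-j}$ for all these $\mu'$ and $\nu$.

The event $\{f_j\to1\}$ has $\mathbb P^q$-probability one for $q\in\mathcal K$. For every stationary $\mu$, it has $\mathbb P^\omega$-probability zero for almost every $\omega\notin\mathcal K$. Write $\mathcal P_0$ as a countable union of compact sets. Put $\zeta=\hat q$ on the union of the corresponding events, and $\zeta=*$ elsewhere. ∎

### A.4 Proof of Proposition 2

The *territory* of a piece is the set of $(u,v)$ allowed by the plan and by retention. Thus $u$ is safe for a segment, and $u=U_c$ for a cut $c$. For an assigned piece, the height of $v$ keeps the running sum of its ramp between $0$ and its total. For a gate, $v$ is one of the recorded positions.

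We show that the territories are disjoint. Suppose two pieces of $[o,e]$ share a $U$-site. If one is a segment, they are linked by the definition of safety. If both are cuts, they form a loop, because consecutive final cuts have distinct sites. So both pieces lie in the range of a loop, of class $k$ say, and a gate $c$ of class $k$ lies strictly between them.

Every piece in this range is a gate or is assigned to a ramp of class at most $k$. Each such ramp lies on one side of $c$, and its running sum stays between $0$ and its total. So the earlier territory is no higher than the entrance of $c$, and the later one is no lower than its exit. They are disjoint.

The same argument places the last ramp below the funnel, and the first ramp of the next road above it. The remaining pieces avoid the funnel by retention.

Now sum over the levels. The queries contribute, for each time in a segment, a factor depending only on the segment and the site. The factors $g$ are fixed by the plan. Since a site determines its piece, the conditional probability of a path to $y$ is proportional to a product $\prod\lambda(X_i,X_{i+1})$, for a substochastic matrix $\lambda$ determined by the plan. Let $h(x)$ be the total weight of the paths from $x$ to $y$. The road is then Markov, with transitions $\lambda(x,x')h(x')/h(x)$.

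In the funnel, $\lambda$ is simple random walk with a factor $1-1/N$ per $U$-step. It is killed outside a set determined by $(y,H)$, and exits by an upward step to $y$. ∎

### A.5 Proof of Proposition 3

In this section $C$ and $c$ denote absolute constants.

#### Step 1. The second moment

Build the first $M$ roads twice, with the same $U$ and independent levels. Let $Z,Z'$ be the resulting densities of the words. Each is a product of independent mean one factors, indexed by the ramps and gates $J$. We count the two added steps with the funnel. Each factor is at most $C(2+\text{number of its letters})^2$.

Call $J$ *exposed* if both copies have a cut within time $|J|+1$ of $J$. When factors from the two copies overlap, the longer is exposed. So the unexposed factors concern disjoint sets of times. Under their joint tilt, the word lengths are independent, each dominated by one plus a geometric variable. By the Cauchy–Schwarz inequality,
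$$E[ZZ'\mid U,\text{levels}]\le\Xi:=\prod_{J\text{ exposed}}C(1+|J|)^2.$$
It suffices to bound the mean of $\Xi$, on the event that both copies satisfy $\Omega_0$, uniformly in $M$.

#### Step 2. Bad blocks

We use three estimates, uniformly in large $D$. The first is Hoeffding's inequality in Hilbert space (Pinelis, 1994): $P(\max_{s\le t}|U_s|^2\ge ut)\le2e^{-u/2}$. The second is
$$\sup_yP(|U_t-y|\le r)\le(C_Ar^2/t)^A,\qquad r\ge1.\tag7$$
To see this, bound the indicator by $\exp(1-|U_t-y|^2/r^2)$ and take Fourier transforms. This gives the bound $e\,(Ee^{-t(1-|\cos\xi|)/D})^D$, with $\xi\sim N(0,2/r^2)$. It decreases in $D$, and $D=2A$ gives (7).

Third, $\sigma(v,v+t)-t$ is a martingale with variance at most $2t^2/D$. By Doob's inequality and a finite grid, $t^{-1}\max_{v,v'\le t}|\sigma(v,v')-|v-v'||\to0$ in probability as $D\to\infty$, uniformly in $t$.

Extend $U$ and the levels to negative times. Call $(u,i)$ *smooth* if, within time $T_{i+2}$ of $u$:

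- $|\sigma(v,v')-|v-v'||\le T_{i-20}$ for all $v,v'$;
- every interval of length $LT_i$ contains an $i$-mark of each copy.

A *$j$-barrier* is a time $u$ such that $(u,i)$ is smooth for $0\le i\le j$.

The *blocks* of class $k\ge1$ are the intervals $[l\Lambda,(l+1)\Lambda)$, $l\ge0$, where $\Lambda=\Lambda_k$. For such a block, we consider the levels $j$ with $\Lambda^{0.05}\le T_j\le\Lambda^{0.7}$. Level $j$ is *regular at $s$* if:

- on each side of $s$ there is a $(j+20)$-barrier at a distance in $[T_{j-1},2T_{j-1}]$;
- $\sigma(s,v)\ge T_{j+16}$ whenever $T_{j+19}\le|v-s|\le\Lambda$.

The block is *bad* in any of three cases:

**(b1)** Its $\Lambda$-neighborhood contains an interval $[v,v']$ of length $\lambda\ge\Lambda^{0.04}$ which has $\sigma(v,v')\notin[\lambda^{0.99},\lambda^{1.01}]$, or in which one copy has no mark of scale at least $\lambda^{0.99}$.

**(b2)** $\sigma(v,v')\le\Lambda^{0.99}$ for some $v$ in the block and some $v'$ with $\Lambda\le|v-v'|\le\Lambda^{10}$.

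**(b3)** At some $s$ in the block, more than $0.01\log_K\Lambda$ of the levels considered are not regular.

A *flaw* is a time whose $U$-step is parallel to another $U$-step within time $\Lambda_1^{11}$. The *size* $|\beta|$ of a block is its length, and that of a flaw is $\Lambda_1$.

**Lemma 2** *For any finite family of blocks and times, the probability that all the blocks are bad and all the times are flaws is at most $\prod|\beta|^{-cA}$.*

*Proof.* First take one block, and condition on the steps and levels at a set $E$ of at most $\Lambda^{0.001}$ times. Hoeffding's inequality and (7) bound the probabilities of (b1) and (b2) by $\Lambda^{-cA}$. For (b2) with $v'<v$, we may also condition on everything before the $\Lambda$-neighborhood of the block.

For (b3), put $\varepsilon=e^{-L/3}$. For $D$ large, smoothness at level $i$ fails with probability at most $\varepsilon$. This remains true with radius $T_{i+60}$ and half the tolerance, and with up to $T_{i-200}^{1/2}$ conditioned times.

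It follows by induction that an interval of length $T_{i+3}$, with at most $T_{i-200}^{1/2}$ points of $E$ within distance $T_{i+2}$, contains an $i$-barrier with probability at least $1-2\varepsilon$. Indeed, two nonadjacent subintervals of length $T_{i+2}$ satisfy the hypothesis for $i-1$. They are independent, so the failure probability is at most $\varepsilon+4\varepsilon^2$.

Fix $s$ and $j$. Use this statement with $i=j-30$ on each side of $s$, and the enlarged smoothness about $s$ for $j-30<i\le j+20$. For the latter, replace the data within $T_{j-300}$ of $s$ by zero steps without marks. We obtain an event $E_j$ of probability at least $1-100\varepsilon$, depending only on the times at distance in $(T_{j-300},T_{j+80}]$. It provides both barriers as soon as
$$\sigma(s,v)\le T_{j-290}\quad\text{for }|v-s|\le T_{j-300}.\tag8$$
The $E_j$ are $400$-dependent. For $L$ large, the probability that more than $0.005\log_K\Lambda$ of them fail is therefore at most $\Lambda^{-A}$.

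Next consider the annuli $T_{h-1}<|v-s|\le T_h$ with $\Lambda^{0.04}\le T_{h-1}\le\Lambda$, truncated at distance $\Lambda$. Let $w_h$ be the least integer $w\ge0$ such that $\sigma(s,v)\ge T_{h-3-w}$ on the annulus, and $U$ has squared diameter at most $T_{h+1+w}$ on each half of it. Outside (b1), $w_h\le h/50$.

Given the steps within $T_{h-2}$ of $s$, we have $P(w_h\ge w)\le K^{-Aw/2}$ for $1\le w\le h/50$. For the diameter, this is Hoeffding's inequality. For the lower bound, apply (7) on a time grid of mesh $r^2=T_{h-2-w}$: a walk within $r$ of $U_s$ is within $4r$ at the next grid time with probability at least $1/2$.

Treating odd and even $h$ separately, we get $801\sum w_h\le0.005\log_K\Lambda$, outside (b1) and an event of probability $\Lambda^{-cA}$. If $|j-h|>400w_h$ whenever $w_h\ge1$, then both (8) and the second condition of regularity hold. A union bound over $s$ completes the estimate for one block.

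Now take a family of blocks, with weights $\log|\beta|$. At a cost of a factor $2$ per block, specify whether a partner $v'$ in (b2) lies in the past or the future. Keep the type carrying at least half the weight, say the past. Keep the heaviest residue of the class modulo $10^4$ and, in each class, the heaviest residue of $l$ modulo $5$. For a kept block of length $\Lambda$, each kept block of lower class depends on an interval of at most $\Lambda^{0.0005}$ times.

Discard a block if its $\Lambda$-neighborhood meets more than $\Lambda^{0.0005}$ of these intervals. This loses at most half the weight, since $\sum_k\Lambda_k^{-0.0005}\log\Lambda_k$ is small. Examine the remaining blocks by increasing class, and from left to right within a class. The conditional estimate applies to each in turn.

Finally, flaws have a range of dependence independent of $D$, and probability at most $2\Lambda_1^{11}/D$. They satisfy the product bound for $D$ large. Combine the two bounds by the Cauchy–Schwarz inequality. ∎

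#### Step 3. Cuts lie near marks of most levels

For a cut $f$, let $\tau(f)$ be its time distance to the cuts present before its round, with $\tau=\infty$ for initial cuts. A cut made by rule 1, at level $i$ in a segment $p$, is *special* if both $\delta_p(U_f)$ and $T_i$ are at most $\tau(f)^{0.8}$.

**Lemma 3** *Let $s$ lie in a block of length $\Lambda$ that is not bad, and let $j$ be regular at $s$. Suppose that, in one copy, there is a cut within $\Lambda^{0.02}$ of $s$, and no special cut with $\tau\ge\Lambda^{0.9}$ within $\Lambda$ of $s$. Then that copy has a $j$-mark or an initial cut within $10LT_{j-1}$ of $s$.*

*Proof.* Among the cuts $f$ such that
$$|f-u|\le\min\{\tau(f),\,8LT_{j-1}\}\tag9$$
for one of the two barriers $u$, take one from the earliest round. The first cut made between the barriers shows that there is one. Suppose $f$ is neither initial nor a $j$-mark. We consider the state just before its round.

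By smoothness, if $\max\{1,|f-u|\}\le r\le T_{j+20}$, then
$$|\sigma(v,v')-|v-v'||\le K^{-20}r\quad\text{for }v,v'\text{ within }r\text{ of }f.\tag{10}$$

*Rule 3.* Say $f$ is the first $i$-mark after a loop $(a,b)$, where $i<j$. Then $f-b\le2LT_i$. Otherwise, take the largest $h\le j$ with $LT_h<f-b-1$; then $h\ge i$, and smoothness of $(u,h)$ puts an $h$-mark in $(b,f)$.

No time is eligible, so every segment stays in its ball. Hence the loop has squared diameter at most $100T_{i+1}$. Now (10) with $r=T_{i+2}$ gives $b-a\le200T_{i+1}$, and then $\rho(a,b)\le\sigma(a,b)+2T_{i-18}$. This contradicts $\rho\ge\max\{T_i,100\,\sigma(a,b)\}$.

*Rule 2.* Here $\ell^{0.9}<T_j$, and $f$ lies outside the ball of a new segment of span at most $T_j^{0.95}$. Let $\lambda\ge\tau(f)$ be the duration of that segment. By (10), $\lambda>T_{j+19}$, and then $\lambda>\Lambda/2$ since (b1) fails. The segment thus contains two marks of scale at least $\Lambda^{0.9}$, at squared distance at least $\Lambda^{0.9}>25\ell$. One of them lies outside the ball of the segment that was split. It was eligible above the level of the round, a contradiction.

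*Rule 1.* Now no time is eligible at a level $\ge j$. Let $p$ be the segment of $f$, let $\delta=\delta_p(U_f)$, and let $a$ be an endpoint attaining $\delta$.

Suppose $\delta>T_{j+10}$. Then $f$ satisfies (E2) with some site $x$, and $p$ contains a $j$-mark within $LT_j$ of $f$. By (10), this mark satisfies (E2) at level $j$ with the same $x$. This is impossible, so $\delta\le T_{j+10}$.

Call a cut $c$ *near* if $|c-f|\le\Lambda/2$, and *remote* if $\sigma(f,c)\ge\Lambda^{0.93}$. On each side of $f$ there is a $j$-mark $v^\pm$ at a time distance in $[\Lambda^{0.95},2\Lambda^{0.95}]$, and $\sigma(f,v^\pm)\ge\Lambda^{0.94}$. These marks are not eligible at level $j$. So we have:

**(F)** If $v^\pm$ lies in a piece, that piece has a remote endpoint.

If $a$ is not near, then by (F) the other endpoint of $p$ is remote. It is then at time distance at least $\Lambda^{0.9}$. This makes $f$ special with $\tau\ge\Lambda^{0.9}$, which is excluded. So $a$ is near.

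By regularity and (10), every near cut $c$ with $\sigma(f,c)\le T_{j+14}$ satisfies $\sigma(f,c)=(1\pm K^{-20})|f-c|$. In particular $\delta=(1\pm0.01)\tau(f)$. We claim that $p$ has an $i$-isolated endpoint $c$ such that
$$i\le j-1,\ |f-c|\le3LT_i,\qquad\text{or}\qquad i\le j-2,\ |f-c|\le2T_{i+1}.\tag{11}$$
If $f$ satisfies (E1), the first alternative holds. Suppose it satisfies only (E2), with an unsafe site $x$. Then $\sigma(f,x)\le K^{-8}\delta$.

*Sides are correct.* Let $c$ be a cut with $|f-c|\le3\delta$, and let $T_i\le\sigma(x,c)<T_{i+1}$. If $c$ has an $i$-witness $w$, then $w$ is near by (F). By (10), up to an error $T_{i-17}$, the product $(U_f-U_c)\cdot(U_w-U_c)$ equals $\min\{|f-c|,|w-c|\}\ge0.9T_i$ if $f$ and $w$ are on the same side of $c$, and $0$ otherwise. Replacing $U_f$ by $x$ changes it by at most $T_{i-2}$. So if $x$ has a side of $c$, it is the side of $f$.

*Competing pieces are linked.* Let $p'\ne p$ claim $x$, with $\delta_{p'}(x)\le\delta_p(x)$ attained at the endpoint $b'$. Suppose $b'$ is near. Then $x\ne U_{b'}$, so $p'$ is a segment. Its endpoint $c$ facing $f$ has $\sigma(x,c)\le2\delta_{p'}(x)$, and $x$ is not on the side of $p'$. This contradicts the claim of $p'$. So $b'$ is not near. By (F), a remote cut lies between $a$ and $b'$, and these form a loop.

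Since $x$ is unsafe, $p$ does not claim it. By (10) and (F), $x$ is in the ball of $p$, and the span of $p$ exceeds $\sigma(x,c)$ for each endpoint $c$ with $\sigma(x,c)\le2\delta_p(x)$. Hence one such endpoint $c$ is $i$-isolated, where $T_i\le\sigma(x,c)<T_{i+1}$, and the span exceeds $T_{i+2}$. So $p$ contains an $i$-mark within $LT_i$ of $c$, and this mark satisfies (E1). The round preferred $f$, so its level exceeds $i$. This gives the second alternative in (11).

Finally, by (10) and isolation, no cut lies at a time distance in $(2T_i,T_{i+2}/2]$ from $c$. Let $f'$ be a cut from the earliest round among those within $2T_i$ of $c$. Then $\tau(f')\ge T_{i+2}/3$ and $|f'-u|\le2|f-c|+2T_i$. By (11), $f'$ satisfies (9). It was made before $f$, a contradiction. ∎

#### Step 4. Charging the costs

The *obstacles* are the bad blocks, the flaws, and the junctions $t_m$, $m\ge1$, of either copy. A junction has size $t_m^\epsilon$. An obstacle $\beta$ is *seen* if both copies have a cut within $|\beta|^{100}$ of it. By Lemma 2, the set $\mathcal F$ of seen obstacles is almost surely finite.

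Put $W=\prod_{\beta\in\mathcal F}|\beta|$. List the left endpoints of the members $\beta_i$ of $\mathcal F$ as $s_1\le s_2\le\cdots$. Put $g_i=s_i-s_{i-1}$, with $s_0=0$. Let $\Lambda(i)$ be the largest block length not exceeding $g_i$. Call $i$ *exceptional* if:

- (i) $g_i\le|\beta_i|^{10000}$; or
- (ii) the block of length $\Lambda(i)$ containing $s_i$ is bad; or
- (iii) either copy has a special cut with $\tau\ge\Lambda(i)^{0.9}$ within $\Lambda(i)$ of $s_i$.

**Lemma 4** *On $\Omega_0$ for both copies, $\Xi\le C_1W^C$, where $C_1$ depends on $n_1$, and $\prod_{i\text{ exceptional}}(1+g_i)\le W^C$.*

*Proof.* An interval of length $\lambda$ is a *trap* if, in one copy, its marks of scale at least $\lambda^{1/3}$ are within squared distance $\lambda^{1/3}$ of each other. Every block of length at least $\lambda^{0.4}$ inside a trap satisfies (b1).

Call $[v,v']$, of length $\lambda\ge\Lambda_1^3$, *abnormal* if it is a trap or if $\sigma(v,v')\notin(\lambda^{0.98},\lambda^{1.02})$. It then meets a bad block with size in $[\lambda^{0.4},\lambda]$. For small $\sigma$, use (b2) in the class of $\lambda$. For large $\sigma$, use the triangle inequality and (b1).

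We use the following observation twice. Suppose that for each $k$ we have abnormal intervals of bounded overlap, with lengths in $[\Lambda_k^{1/2},\Lambda_k^{10}]$. Then each bad block is obtained in this way at most $C$ times. In the charges below, the distances involved are at most the hundredth power of the size of the obstacle charged, so that obstacle is seen.

*Gates and short ramps.* The selected loops of class $k$ have bounded overlap and squared diameter at most $100\Lambda_{k+1}$. If $\Lambda_{k+1}\le\Lambda_1^{10}$, each contains a flaw within $\Lambda_1^{11}$ of its gate. Otherwise it contains an abnormal interval near its gate, according to its duration $\lambda$:

- If $\lambda>\Lambda_{k+1}^4$, take a subinterval of that length containing the gate. It is a trap.
- If $\Lambda_k^{0.95}\le\lambda\le\Lambda_{k+1}^4$, take the loop itself.
- If $\lambda<\Lambda_k^{0.95}$, take the interval from its start to its farthest cut.

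Each ramp of finite class $k'$ is adjacent to a gate of finite class $k\ge k'$. A gate has at most two adjacent ramps in each class. The gate and those adjacent ramps with $|J|\le\Lambda_{k'+1}^4$ contribute at most $C\log\Lambda_{k+1}$ to $\log\Xi$. Charge this to the flaw or bad block just found.

*Long ramps.* A ramp $J$ of class $k$ is covered by two ranges, since each range meeting $J$ reaches a gate outside $J$. By rule 3, a range consists of a loop and two segments without marks of scale at least $\Lambda_{k+1}$. If $|J|>\Lambda_{k+1}^4$, then $J$ contains a trap of length at least $|J|/7$. It thus contains at least $|J|^{0.4}$ bad blocks with size in $[|J|^{0.45},|J|^{0.5}]$. Spread its contribution to $\log\Xi$ evenly over them. A block of length $\Lambda$ is used by at most $C\log\Lambda$ ramps, so it receives at most $C$.

Ramps of class $\infty$ are charged to their junctions, except the first one, which gives $C_1$. This proves the first bound.

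*Exceptional gaps.* Case (i) is immediate, so assume it fails. Indices with the same $\Lambda(i)$ are $\Lambda(i)$-separated. Hence the blocks in (ii) are distinct, and a special cut accounts in (iii) for gaps whose product is at most $\tau^C$. It remains to charge the special cuts $f$ with $\Lambda_k\le\tau<\Lambda_{k+1}$. In each copy, they are $\Lambda_k$-separated.

Let $a$ be the endpoint attaining $\delta_p(U_f)$. If $|f-a|\le\Lambda_k^{10}$, the class $k$ block of $f$ satisfies (b2), and we charge it.

Otherwise $f$ splits $p$ into a long part ending at $a$ and a short part of length $\tau$. These short parts are disjoint, because a later segment longer than $\Lambda_k^{10}$ cannot fit in one. If the short part is abnormal, charge its bad block.

If it is not, $p$ has span $\ell\in[\tau^{0.97},\tau^{1.03}]$, and rule 2 is applied to the long part. Suppose $f$ lies in the long part of an earlier cut of this kind. Then all marks of scale at least $\Lambda_k^{0.94}$ at distance less than $\tau$ from $f$ lie in a ball of squared diameter at most $25\Lambda_{k+1}^{0.8}$. So the block of $f$ satisfies (b1), and we charge it.

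The remaining long parts are disjoint. In each, the marks of scale above $\tau^{0.8}$ lie in the ball of $p$, because none was eligible at its level. So the $\Lambda_k^{10}$ times next to $f$ form a trap, and we charge its bad block. ∎

#### Step 5. Summation

Let $i$ be nonexceptional and put $\Lambda=\Lambda(i)$. Lemma 3 applies at $s_i$ in each copy. By (G1), if it yields an initial cut that is not a $j$-mark, then a junction lies within $T_j^{1.01}$ of $s_i$. If that junction is within $T_{j-1}$, it is itself a $j$-mark, since $n_m\ge t_m^{0.9}$ and $s_i\ge\Lambda$. So at most $0.01\log_K\Lambda+2$ levels are lost. In each copy, at least $0.62\log_K\Lambda$ levels $j$ therefore have a $j$-mark within $10LT_{j-1}$ of $s_i$.

Given $r$ such pairs $(i,j)$, the probability that all have their mark is at most $(2a)^r$, where $a=21L/K$. Indeed, take a pair with the lowest $j$. The mean number of times of level exactly $j+h$ in its interval is at most $aK^{-h}$. Such a time serves at most $h+1$ pairs, since intervals with the same $j$ are disjoint. The other pairs need other times. The bound follows by induction from $\sum_haK^{-h}(2a)^{-h-1}\le1$.

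Summing over the sets of levels, and using both copies, the mark events have probability at most $\prod_{i\text{ nonexceptional}}(1+g_i)^{-1.2}$. Combine this with Lemma 2 by Hölder's inequality, with powers $0.99$ and $0.01$. By Lemma 4,
$$E[\Xi;\,\Omega_0\text{ for both copies}]\le C_1\sum_{\mathcal F}2^{|\mathcal F|}\,W^{C}\prod_{\beta\text{ not a junction}}|\beta|^{-cA}\prod_i(1+g_i)^{-1.18}.$$

For a junction at $t$, the gaps ending in $(t/2,t]$ add up to at least $t/2$. Since $t_{m+1}\ge2t_m$, the sizes of the seen junctions have product at most $\prod(1+g_i)^{4\epsilon}$. Choose $\epsilon$ small and $A$ large. Each member of $\mathcal F$ then contributes at most $2|\beta_i|^{-1}(1+g_i)^{-1.1}$. Summed over the gap and the type of obstacle, this is less than $1/2$ when $\Lambda_1$ and $n_1$ are large. The series converges, uniformly in $M$. ∎

### A.6 Proof of Theorem 2

Let $\nu_m$ be the law of the plan of road $m$, started at $0$ and restricted to retention. Its mass is at least $1-n_m^{-c}$; from here on $c$ may depend on $d$. This follows from (G2), (7) and Hoeffding's inequality. For $V$, note that given the signs of its steps, their directions are iid uniform. Let $\pi_m$ be the law of $H$, and put $p_m=n_m^{-d/2+2}$ and $p_0=p_1$.

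*A stationary system of roads.* Take independent Poisson processes: $\Pi_0$ on $\mathbb Z^d$ with intensity $p_0$, and $\Pi_m$ on $\mathbb Z^d\times\mathbb N$ with intensity $p_m\pi_m(H)$. For a point of $\Pi_{m-1}$ at $x$, put
$$\nu_{m,x}=\sum_{(y,H)\in\Pi_m}\frac{\nu_m(\,\cdot\,;\ \text{end point }y-x,\ \text{funnel height }H)}{p_m\pi_m(H)},$$
and let $Y_x$ be its mass. The point draws a plan from $\nu_{m,x}/\max\{1,Y_x\}$, or no plan with the remaining probability. The plan is translated to start at $x$.

The mean of $\nu_{m,x}$ is $\nu_m$. We claim that $E|Y_x-1|\le n^{-c}$, where $n=n_m$. Discard the roads with duration below $n^{1-1/d}$, or with fewer than $n^{1-1/d}/10$ steps of $V$. These have probability at most $n^{-c}$. Given the levels and $H$, the path $U$ is a simple random walk. Given also $U$ and the signs, the directions of the $V$-steps are multinomial. So each pair $(y,H)$ has remaining probability at most $C_d\,\pi_m(H)n^{-d/2+1}$. The corresponding part of $Y_x$ has variance at most $C_d/n$, which proves the claim.

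For two retained plans of stages at most $m$, the set of differences between sites of their territories has cardinality at most
$$C_d\,n^{12\kappa+(1-\kappa)D/2+(d-D)/2+3}\le n^{d/2-10},\tag{12}$$
if $d$ is large. So the mean number of plans covering a site is less than $\eta$ when $n_1$ is large.

At a site where some plan defines transition probabilities, use a plan of highest stage $m$, breaking ties by iid labels. Mix its transition probabilities with those of simple random walk, giving the latter weight $n_m^{-2}$. Elsewhere use $\alpha$. The resulting $\omega$ is elliptic. It is a factor of $\alpha$ and an independent iid field, so it is ergodic.

*Following the roads.* Add a point of $\Pi_0$ at the origin, which is an absolutely continuous change of measure. Follow its successive plans, which we call *tagged*. They all exist with probability close to one. By Mecke's formula, their joint law with the Poisson processes is bounded by the following one: the tagged plans are independent with laws $\nu_m$, and their end points are added to independent Poisson processes. Under this law we estimate the probability that a tagged territory meets another territory of the same or a higher stage $m$.

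The untagged plans of stage $m$ that end at untagged points have intensity at most $p_{m-1}\nu_m$. By (12), the mean number of them meeting a tagged territory of stage at most $m$ is at most $1/n_m$.

The other untagged plans of stage $m$ end at the tagged point $(y,H)$; call them *siblings*. Their intensity is at most $p_{m-1}/p_m\le N^{\kappa/4}$ times the law of an independent road, conditioned on $H$ and translated to end at $y$. So the mean number of siblings that are not good is at most $N^{-\kappa/4}$. By Proposition 2, a sibling has the same funnel as the tagged road, with the same transition probabilities. Overlap there is harmless.

Now work on $\Omega_0$ with one good sibling, and condition on all levels and funnel heights. The $U$-paths form a simple random walk indexed by a tree. By A.4, heights separate last ramps, funnel and first ramp at a common junction. Consider any other pair of tubes, one from a tagged road of stage at most $m$, and the other from the sibling or from a later tagged road of stage $m$. Their centers are at tree distance at least $N^{1-\kappa}$. By (G2), at most $\Delta$ such pairs have a distance in $[\Delta,2\Delta]$, and their radii are at most $\Delta^{(1-\kappa)/2}$. By (7), each of these pairs meets with probability at most $\Delta^{-3}$. Summing over dyadic $\Delta$ and over the siblings gives at most $N^{-1+\kappa/4}$.

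All these bounds are summable over $m$, with a small sum when $n_1$ is large. Road $m$ has at most $Cn_m$ steps on average, so the elliptic perturbation is also unlikely ever to act. By Proposition 2, the annealed law with the added point and the law of the concatenated roads therefore have a common part of mass at least $3/4$. Since $P(\Omega_0)\ge3/4$, Proposition 3 shows that $\mathbb P_\mu$ and $\mathbb Q$ are not mutually singular.

*Absolute continuity.* Let $\Theta$ be the shift on sequences of increments. By stationarity, $\mathbb P_\mu\circ\Theta^{-1}\le2d\,\mathbb P_\mu$. Suppose $\mathbb P_\mu(G)=0$ and $\mathbb Q(G)>0$. Then $\bigcup_l\Theta^{-l}G$ is $\mathbb P_\mu$-null, and it has $\mathbb Q$-probability one by ergodicity. This would make the two laws singular. Hence $\mathbb Q\ll\mathbb P_\mu$. ∎

## References

Adelman, O. and Enriquez, N. (2004). Random walks in random environment: What a single trajectory tells. *Israel J. Math.*, 142:205–220.

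Barlow, M., Burdzy, K., and Timár, Á. (2016). Comparison of quenched and annealed invariance principles for random conductance model. *Probab. Theory Related Fields*, 164:741–770.

Berger, N. and Peres, Y. (2013). Detecting the trail of a random walker in a random scenery. *Electron. J. Probab.*, 18(87).

Bramson, M., Zeitouni, O., and Zerner, M. P. W. (2006). Shortest spanning trees and a counterexample for random walks in random environments. *Ann. Probab.*, 34:821–856.

Comets, F., Falconnet, M., Loukianov, O., Loukianova, D., and Matias, C. (2014). Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment. *Stochastic Process. Appl.*, 124:268–288.

Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *Ann. Probab.*, 8:115–130.

Harris, M. and Keane, M. (1997). Random coin tossing. *Probab. Theory Related Fields*, 109:27–37.

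Kabluchko, Z. and Marynych, A. (2022). Random walks in the high-dimensional limit I: The Wiener spiral. arXiv:2211.08538.

Krámli, A. and Szász, D. (1983). Random walks with internal degrees of freedom. I. Local limit theorems. *Z. Wahrsch. Verw. Gebiete*, 63:85–95.

Levin, D. A., Pemantle, R., and Peres, Y. (2001). A phase transition in random coin tossing. *Ann. Probab.*, 29:1637–1669.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706.

Rémillard, B. N. and Vaillancourt, J. (2019). Detecting periodicity from the trajectory of a random walk in random environment. *Statist. Probab. Lett.*, 155:108568.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8:171–176.

Zerner, M. P. W. and Merkl, F. (2001). A zero-one law for planar random walks in random environment. *Ann. Probab.*, 29:1716–1732.
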